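\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Local Fej\'er Inequality for Nonsmooth and Nonconvex Subanalytic Optimization on Hadamard Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the proximal point method of Amaral, Bortoloti, Lopes and Silva for minimizing $f=g_1+g_2-h$ on a real-analytic Hadamard manifold. The three terms are subanalytic, $g_2$ and $h$ are locally Lipschitz, and $g_1$ is lower semicontinuous, is continuous on its domain and decreases at most linearly. No term has to be convex or differentiable. Near each $x^*\in\dom f$ we construct a Lipschitz function, asymptotic to the squared distance to $x^*$, that satisfies the basic inequality of convex optimization, up to problem-dependent constants, along every step that ends at or above the level $f(x^*)$. One function serves all proximal parameters $\lambda\ge1$. It follows that the method, started near any local minimizer and suitably tuned, reaches accuracy $\epsilon$ in value within $\mathcal O(\epsilon^{-2})$ iterations. It also follows that a sequence clustering at a local minimizer converges, for arbitrary square-summable step sizes and summable errors. At other cluster points this fails, as we show with a polynomial and with a semialgebraic function of three variables.
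\end{abstract}

\noindent\textbf{MSC 2020:} 90C26; 49J52; 32B20

\section{Introduction}

This paper concerns the minimization of $f=g_1+g_2-h$ on a Hadamard manifold $\M$, where $g_1$ is accessed through its proximal map, and $g_2$ and $h$ through subgradients. The model contains difference-of-convex (DC) programs, problems with cardinality or rank constraints, and log-determinant problems on positive definite matrices.

The convex theory rests on one inequality. If $f=g_1$ is convex and $y$ is the proximal point of $x$ with parameter $\lambda$, then, for every $x^*$,
\begin{equation}\label{convex}
d^2(y,x^*)+\frac2\lambda\big(f(y)-f(x^*)\big)+d^2(x,y)\le d^2(x,x^*);
\end{equation}
see \cite{FO}. Subgradient steps obey a similar inequality with an error of order $\lambda^{-2}$. These Fej\'er inequalities give complexity bounds, convergence under summable errors \cite{Ro}, and convergence for square-summable step sizes \cite{AIS}. They fail without convexity. For $f(x)=(x_2-x_1^2)^2$, the direction $-\nabla f(x)$ increases the distance to the minimizer $0$ whenever $x_1^2<x_2<2x_1^2$.

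In the Euclidean setting, the usual substitute is the Kurdyka--\L ojasiewicz (KL) property combined with a sufficient decrease of $f$ \cite{ABS,AN}. When $f$ need not decrease, the available results prescribe a rate of decay. Perturbed analytic gradient flows converge if the perturbation decays fast enough \cite{CJ,HT}. Bounded subgradient sequences of semialgebraic Lipschitz functions have critical cluster points \cite{DDKL}. Their convergence was proved by Lai and Song \cite{LS}, by means of Lipschitz stratifications, for decreasing step sizes of order $1/k$; see also \cite{CS}. The KL property alone is not enough for this conclusion \cite{RZ}.

On Hadamard manifolds, proximal methods for DC functions were introduced in \cite{SO}, and a proximal gradient method is analyzed in \cite{BJJP}. Our starting point is the Riemannian proximal point method (R-PPM) of Amaral, Bortoloti, Lopes and Silva \cite{ABLS}. They prove that a sequence with a cluster point converges if $f$ has the KL property, $h$ is convex, $g_2$ and $h$ have Lipschitz gradients, the parameter is constant and exceeds the Lipschitz constant of $\grad g_2$, and the subproblems are solved exactly. They also give a variant that does not need to know this constant, and they ask for an analysis under weaker assumptions.

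We show that, for subanalytic data, inequality \eqref{convex} itself survives once the squared distance is slightly deformed. Let $\M$ be real-analytic, let $g_2$ and $h$ be locally Lipschitz, and let $g_1$ be lower semicontinuous, continuous on its domain and at most linearly decreasing. Theorem~\ref{main} provides, near each $x^*\in\dom f$, a Lipschitz function $\Psi$ with $\Psi(x)/d^2(x,x^*)\to1$ and
\begin{equation}\label{fejer}
\Psi(y)+\frac c\lambda\big(f(y)-f(x^*)\big)+c\,d^2(x,y)\le\Psi(x)+\frac C\lambda\,d(x,y)
\end{equation}
for every R-PPM step $x\mapsto y$ near $x^*$ with $\lambda\ge1$ and $f(y)\ge f(x^*)$. The last condition is automatic at a local minimizer, which may be degenerate and nonisolated. The constants and the neighborhood depend on the problem and on $x^*$, and are not explicit.

Three conclusions follow. First, near every local minimizer the complexity in function values is $\mathcal O(\epsilon^{-2})$, as for nonsmooth convex problems, whatever the KL exponent. Second, a sequence clustering at a local minimizer converges if the step sizes $1/\lambda_k$ are square summable and the errors are summable, with no monotonicity and no rate of decay. Third, the same convergence holds for an adaptive rule that uses no Lipschitz constant, and, for bounded sequences, with the constant parameter of \cite{ABLS} when $g_2$ and $h$ are in addition of class $C^3$.

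The restriction on the level cannot be removed. We give a polynomial on which the proximal point method with summable errors has a segment of cluster points. We also give a locally Lipschitz semialgebraic function on which the exact subgradient method does the same, although its step sizes belong to $\ell^q$ for every $q>1$.

Section~\ref{prelim} collects the tools, and Section~\ref{method} states the method. Section~\ref{sec:fejer} proves \eqref{fejer}. Section~\ref{conv} derives complexity and convergence, Section~\ref{examples} contains the counterexamples, and Section~\ref{concl} concludes.

\section{Preliminaries}\label{prelim}

Throughout, $\M$ is an $n$-dimensional Hadamard manifold with a real-analytic metric $\langle\cdot,\cdot\rangle$ and distance $d$. Euclidean spaces, hyperbolic spaces and positive definite matrices with the affine-invariant metric are examples. Each $\exp_x$ is an analytic diffeomorphism. The function $R(y,z):=\frac12d^2(y,z)$ is smooth, is $1$-strongly convex in $y$, and has gradient $-\exp_y^{-1}z$ in $y$. We write $\partial^C$ for the Clarke subdifferential, and $|\cdot|$ and $\dist$ for the Euclidean norm and distance.

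We use the following facts on bounded subanalytic sets and functions; see \cite{BM,DM} for (i)--(iv) and \cite{BDLS} for (v).
\begin{itemize}
\item[(i)] They are definable in a polynomially bounded o-minimal structure. In particular, nearest points admit subanalytic selections, and finitely many functions are $C^1$ on the pieces of a finite partition into subanalytic $C^1$ submanifolds, which can be chosen compatible with finitely many given sets.
\item[(ii)] The number of connected components of the intersection of such a set with an affine subspace is bounded independently of the subspace.
\item[(iii)] If $p,q\ge0$ are continuous subanalytic functions on a compact set and have the same zeros, then $p\ge cq^\nu$ for some $c>0$ and $\nu\ge1$.
\item[(iv)] A compact subanalytic subset of $\R^m$ is the image of a compact analytic manifold under an analytic map $\varphi$ such that, in suitable local coordinates $\zeta$, each $\varphi_i$ is either zero or a monomial in $\zeta$ times a nonvanishing analytic function.
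\item[(v)] For a Lipschitz function $g$, the partition in (i) can be chosen so that every Clarke subgradient at $x$, viewed as a linear form, agrees with $d(g|_S)$ on $T_xS$, where $S$ is the piece containing $x$. This property persists under refinement.
\end{itemize}

A \emph{stratification} of an $n$-dimensional compact subanalytic set $N$ is a filtration $X^0\subset\dots\subset X^n=N$ by closed subanalytic sets such that each $X^j\setminus X^{j-1}$ is empty or a $C^1$ submanifold of dimension $j$, where $X^{-1}=\emptyset$. The components of these manifolds are the \emph{strata}, and $T_x$ denotes the tangent space at $x$ to the stratum of $x$. A vector field $V$ on $N$ is \emph{stratified} if $V(x)\in T_x$ for all $x$. We set $\rho_j(x):=\dist(x,X^{j-1})$.

\begin{theorem}\label{strat}
Let $N$ be a compact subanalytic set. There are a stratification with $X^0\neq\emptyset$, compatible with any finite number of given subanalytic subsets, and a constant $C$ with the following property. If $j\ge1$, $x\in X^j\setminus X^{j-1}$ and $t\in T_x$, then $t=V(x)$ for a stratified field $V$ on $N$ with Lipschitz constant at most $C|t|/\rho_j(x)$.
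\end{theorem}

\begin{proof}
Take a Lipschitz stratification in the sense of Mostowski \cite{Mo}, which exists by \cite{Pa94}; see also \cite[Theorem 2.6]{NV}. By \cite[Proposition 1.5]{Pa88}, a Lipschitz stratified field on a set between $X^{j-1}$ and $X^j$ extends to $X^j$, and its Lipschitz constant grows by a bounded factor. Start with the field equal to $0$ on $X^{j-1}$ and to $t$ at $x$, and extend it to $X^j,\dots,X^n$ in turn.
\end{proof}

For $p\in\R^m$, let $\Lambda(p)$ be the vector with coordinates $p_i\log(1/|p_i|)$, where $0\log(1/0)=0$. Since $s\log(\delta/s)\le\delta$ for $0<s\le\delta$, we have
\begin{equation}\label{Lambda}
\Lambda(p)=p\log(1/\delta)+O(\delta)\qquad\text{whenever }|p|\le\delta .
\end{equation}
The next lemma says that a subanalytic set is almost tangent to the field $\Lambda$.

\begin{lemma}\label{curves}
Let $P\subset\R^m$ be bounded and subanalytic. There is $C$ such that every $p\in P$ lies on an analytic curve $\gamma:(-\tau_0,\tau_0)\to P$ with $\gamma(0)=p$ and $|\gamma_i'(0)-\Lambda(p)_i|\le C|p_i|$ for all $i$.
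\end{lemma}

\begin{proof}
By (i), we may assume that $P$ is open in its closure. Apply (iv) to the closure, and cover the source manifold by finitely many relatively compact parts of charts. On each of them, every nonzero $\varphi_i$ equals $u_i(\zeta)\zeta^{\beta_i}$, where $\zeta$, $\log|u_i|$ and $\nabla\log|u_i|$ are bounded. Write $p=\varphi(\zeta)$, let $\zeta_k(\tau):=\zeta_k|\zeta_k|^{-\tau}$ (or $0$ if $\zeta_k=0$), and set $\gamma(\tau):=\varphi(\zeta(\tau))$. This curve stays in $P$ for small $\tau$. If $p_i=0$, then $\gamma_i\equiv0$. Otherwise,
\[
\gamma_i'(0)/p_i=\log(1/|\zeta^{\beta_i}|)+\nabla\log|u_i|\cdot\Lambda(\zeta)=\log(1/|p_i|)+O(1).\qedhere
\]
\end{proof}

\section{The Inexact Riemannian Proximal Point Method}\label{method}

We consider the problem
\begin{equation}\label{problem}
\min_{x\in\M}\{f(x):=g_1(x)+g_2(x)-h(x)\}
\end{equation}
under the following standing assumptions.
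\begin{itemize}
\item[(A1)] $g_1:\M\to\R\cup\{+\infty\}$ is proper and lower semicontinuous, its restriction to $\dom g_1$ is continuous, and $g_1\ge-C_0(1+d(\cdot,o))$ for some $C_0>0$ and $o\in\M$.
\item[(A2)] $g_2,h:\M\to\R$ are locally Lipschitz.
\item[(A3)] The graphs of $g_1|_{\dom g_1}$, $g_2$ and $h$ are subanalytic in $\M\times\R$.
\end{itemize}
For instance, $g_1$ may be the indicator function of any nonempty closed subanalytic set. We write $\phi:=g_2-h$.

\medskip
\hrule\smallskip
\noindent{\bf Algorithm Inexact R-PPM}
\smallskip\hrule
\begin{itemize}
\item[] {\bf Step 0.} Choose $x^0\in\M$ and set $k:=0$.
\item[] {\bf Step 1.} Choose $\lambda_k>0$, $v^k\in\partial^Cg_2(x^k)$ and $w^k\in\partial^Ch(x^k)$, and set
\[
z^k:=\exp_{x^k}\big((w^k-v^k)/\lambda_k\big).
\]
\item[] {\bf Step 2.} Choose $\epsilon_k\ge0$ and find $x^{k+1}$ with $d(x^{k+1},y^{k+1})\le\epsilon_k$ for some
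\[
y^{k+1}\in\arg\min_{y\in\M}\Big\{g_1(y)+\frac{\lambda_k}2d^2(y,z^k)\Big\}.
\]
\item[] {\bf Step 3.} Set $k:=k+1$ and go to {\bf Step 1}.
\end{itemize}
\hrule
\medskip

With $\epsilon_k=0$, smooth $g_2$ and convex $h$, this is the iteration of \cite{ABLS}. With $g_1=h=0$ and $\epsilon_k=0$, it is the subgradient method with step sizes $1/\lambda_k$. We denote by $P_\lambda(x)$ the set of all points $y^{k+1}$ that can arise from $x^k=x$ and $\lambda_k=\lambda$. One of our statements concerns the following smooth case, which is not a standing assumption.
\begin{itemize}
\item[(S)] $g_2$ and $h$ are of class $C^3$, $h$ is convex, $\grad g_2$ is $L$-Lipschitz, and $\lambda_k=\lambda>L$ for all $k$.
\end{itemize}

\begin{proposition}\label{well}
The following statements hold.
\begin{itemize}
\item[(a)] $P_\lambda(x)$ is nonempty for all $x\in\M$ and $\lambda>0$.
\item[(b)] For each $x^*\in\dom f$ there is $C$ such that $d(y,x^*)\le C(d(x,x^*)+\lambda^{-1/2})$ whenever $d(x,x^*)\le1$, $\lambda\ge1$ and $y\in P_\lambda(x)$.
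\item[(c)] Under (S), let $F_x:=\lambda R(\cdot,\exp_x(-\grad\phi(x)/\lambda))-\phi$. Then $F_x$ is $(\lambda-L)$-strongly convex with minimizer $x$, and $P_\lambda(x)=\arg\min(f+F_x)$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) By (A1), the function minimized in Step 2 is proper, lower semicontinuous and coercive.

(b) The point $z$ of Step 1 satisfies $d(z,x^*)\le d(x,x^*)+C/\lambda$. Comparing $y$ with $x^*$ in Step 2 gives $d^2(y,z)\le d^2(x^*,z)+C(1+d(y,z))/\lambda$, and Young's inequality gives the claim.

(c) We have $\grad F_x(x)=0$, and $f+F_x$ is the function minimized in Step 2. Strong convexity follows from that of $R$.
\end{proof}

\section{The Fej\'er Inequality}\label{sec:fejer}

For convex $f$ on $\R^n$, inequality \eqref{convex} holds because the field $x-x^*$ is a gradient and the derivative of $f$ along it is at least $f-f(x^*)$. We replace it by a field $W$ along which $f-f(x^*)$ grows at an additional logarithmic rate. We show that $W$ is almost a gradient, with errors that carry no logarithm, and then remove the logarithm from its potential.

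\subsection{The local setting}

Fix $x^*\in\dom f$. Using normal coordinates and adding constants, we assume that $\M=\R^n$, $x^*=0$ and $f(0)=\phi(0)=0$. Let $K$ be a closed ball about $0$ such that $|f|\le1$ on $K\cap\dom f$. By (A1) and (A3), the sets
\[
D:=\{x\in K:0\le f(x)<\infty\},\qquad Z:=\{x\in K:f(x)=0\}
\]
are compact and subanalytic, and $f$ is continuous on $D$.

For a Lipschitz function $\psi$ on $K$, let $\Gamma_\psi:=\{(x,\phi(x),\psi(x)):x\in K\}\subset\R^{n+2}$. We identify $K$ with $\Gamma_0$, which changes distances by a bounded factor. The first $n$ coordinates of $p\in\R^{n+2}$ are denoted by $\bar p$. The letters $c,C$ denote positive constants that may change from line to line. Like the constants in $O(\cdot)$, they never depend on the points, chains or steps under consideration.

The following lemma defines the stratification. Estimates of type (a) go back to \cite{Mo,Pa94}.

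\begin{lemma}\label{setting}
There is a finite family $\mathcal A\ni0$ of Lipschitz subanalytic functions on $K$ such that $N:=\bigcup_{\psi\in\mathcal A}\Gamma_\psi$ has a stratification as in Theorem~\ref{strat} with the following properties. The sets $\{0\}$, $Z$, $D$ and $\Gamma_\psi$ are unions of strata, $f$ is $C^1$ on the strata in $D$, and:
\begin{itemize}
\item[(a)] $|df(V(x))|\le Cf(x)$ for $x\in D$ and every $1$-Lipschitz stratified field $V$;
\item[(b)] $t_{n+1}=d\phi(t)=\langle v-w,\bar t\rangle$ for $x\in K$, $t\in T_x$, $v\in\partial^Cg_2(x)$ and $w\in\partial^Ch(x)$.
\end{itemize}
\end{lemma}

\begin{proof}
Partition $D$ into finitely many subanalytic $C^1$ submanifolds $S$ on which $f$ is $C^1$, and let $\partial S:=\overline S\setminus S$. On the compact set $\{x\in S:\dist(x,\partial S)\ge s\}$, the Lipschitz constant of $f$ is finite. By polynomial boundedness it is at most $Cs^{-\nu}$ for an integer $\nu\ge1$. Let $\psi_2^S:=\dist(\cdot,\partial S)^\nu$, or $\psi_2^S:=1$ if $\partial S=\emptyset$. Then $f\psi_2^S$ is Lipschitz on $S$, and McShane's formula extends it to a Lipschitz subanalytic function $\psi_1^S$ on $K$. Thus $f=\psi_1^S/\psi_2^S$ on $S$. Let $\mathcal A$ consist of $0$ and of all these functions.

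Choose a finite partition of $K$ into $C^1$ submanifolds, compatible with $\{0\}$, $Z$ and the sets $S$, on which $g_2$, $h$ and all $\psi\in\mathcal A$ are $C^1$ and (v) holds for $g_2$ and $h$. Stratify $N$ compatibly with the part of each $\Gamma_\psi$ lying over each piece. All assertions except (a) are then immediate.

Let $x\in D$ and $\psi\in\mathcal A$, and let $x'\in\Gamma_\psi$ lie over $x$, so that $|V(x)-V(x')|\le|\psi(x)|$. The last coordinate of $V(x)$ is $0$, and that of $V(x')$ is $d\psi(\overline{V(x')})$. Both $\overline{V(x)}$ and $\overline{V(x')}$ are tangent to the piece containing $x$, on which $d\psi$ is bounded. Hence $|d\psi(\overline{V(x)})|\le C|\psi(x)|$, and the quotient rule gives (a).
\end{proof}

Let $G$ be a Lipschitz field of symmetric positive definite $n\times n$ matrices on $K$, to be chosen later, and put $[p,q]_x:=\bar p^{\,T}G(\bar x)\bar q$ for $x\in N$. Since the $\Gamma_\psi$ are Lipschitz graphs, $[t,t]_x\ge c|t|^2$ whenever $t$ is a chord of some $\Gamma_\psi$ or is tangent to a stratum.

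Let $\mathcal V$ be the set of $1$-Lipschitz stratified fields. They vanish at $0$, so they are uniformly bounded and
\begin{equation}\label{base}
\big|[V(x),q]_x-[V(y),q]_y\big|\le C|x-y||q|\qquad(V\in\mathcal V).
\end{equation}
For $x,y\in N$, define
\[
E(x,y):=|x-y|^2+\sup_{V\in\mathcal V}\max\big\{|[V(x),y-x]_x|,\,|[V(y),y-x]_y|\big\}.
\]
Then $|x-y|^2\le E(x,y)\le C|x-y|$. By \eqref{base}, the two terms in the maximum differ by $O(|x-y|^2)$. In particular, $E(0,x)\le C|x|^2$.

Finally, let $l(s):=\log(A/s)$, where $A$ is so large that $l\ge1$ on $(0,3\max\{\operatorname{diam}N,\sup E\}]$. On this interval $l$ decreases and $s\,l(s)$ increases.

\subsection{A logarithmic vector field}

\begin{lemma}\label{field}
There is a bounded stratified field $W$ on $N$, not necessarily continuous, such that:
\begin{itemize}
\item[(a)] $W(x)=\Lambda(x)+O(|x|)$ on $N$, and $df(W(x))=f(x)\log(1/f(x))+O(f(x))$ on $D$;
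\item[(b)] for all $x,y\in N$ there is $V\in C\mathcal V$ with $W(y)-W(x)=\Lambda(y-x)+V(x)+O(|y-x|)$;
\item[(c)] $|[W(x),y-x]_x|\le CE(x,y)\,l(\max\{\rho_j(x),|x-y|\})$ for $j\ge1$, $x\in X^j$ and $y\in N\setminus\{x\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Set $\pi_nx:=x$, let $\pi_{j-1}x$ be a point of $X^{j-1}$ nearest to $\pi_jx$, chosen subanalytically, and put $e_j:=\pi_jx-\pi_{j-1}x$. Thus $|e_j|=\rho_j(\pi_jx)$.

\emph{Claim.} Let $\delta\ge0$ and let $t_j\in T_{\pi_jx}$ satisfy $|t_j-t_{j-1}|\le M(|e_j|+\delta)$ for $1\le j\le n$. Then $|V(x)-t_n|\le CM\delta$ for some $V\in CM\mathcal V$.

We construct $V_j\in CM\mathcal V$ with $|V_j(\pi_jx)-t_j|\le CM\delta$. Since $t_0=0$, we take $V_0=0$. The vector $t_j-V_{j-1}(\pi_jx)$ lies in $T_{\pi_jx}$ and has norm at most $CM(|e_j|+\delta)$. If $|e_j|\le\delta$, take $V_j=V_{j-1}$. Otherwise, add to $V_{j-1}$ the extension of this vector given by Theorem~\ref{strat}. This proves the claim.

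Extend $f|_D$ by zero to a function $\tilde f$ on $N$, and let $\Theta(x):=(x,e_1,\dots,e_n,\tilde f(x))$. Partition $N$ into finitely many subanalytic sets $P$ on which each $\pi_j$ takes values in a single stratum. Lemma~\ref{curves}, applied to $\Theta(P)$, gives a curve $x(\tau)$ in $P$ through each $x\in P$. The curves $\pi_jx(\tau)$ are analytic, and their velocities $t_j$ at $\tau=0$ satisfy
\begin{equation}\label{flag}
t_j\in T_{\pi_jx},\qquad t_j-t_{j-1}=\Lambda(e_j)+O(|e_j|).
\end{equation}
Set $W(x):=t_n$. Then (a) holds, and so $W$ is bounded.

For (b), apply Lemma~\ref{curves} to $\{(\Theta(x),\Theta(y),y-x):x\in P,\ y\in P'\}$ for each pair of pieces. We obtain velocities $\tilde W_x$ and $\tilde W_y$ with $\tilde W_y-\tilde W_x=\Lambda(y-x)+O(|y-x|)$, and each of them is the last member of a family satisfying \eqref{flag}. Subtracting the families and using the claim with $\delta=0$, we get $W(x)-\tilde W_x=V'(x)$ and $W(y)-\tilde W_y=V''(y)$ with $V',V''\in C\mathcal V$. Take $V=V''-V'$.

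For (c), let $\delta:=\max\{\rho_j(x),|x-y|\}$. By \eqref{flag}, $|t_i-t_{i-1}|\le C\,l(\delta)(|e_i|+\delta)$ for all $i$. The claim gives $V\in C\,l(\delta)\mathcal V$ with $|W(x)-V(x)|\le C\delta\,l(\delta)$. This suffices if $\delta=|x-y|$. Otherwise $\delta=\rho_j(x)>0$, and by Theorem~\ref{strat} the vector $W(x)-V(x)$ is itself the value of a field in $C\,l(\delta)\mathcal V$.
\end{proof}

\subsection{A potential for the field}

We integrate $W$ by the trapezoidal rule, setting
\[
\Omega(x,y):=\tfrac12[W(x),y-x]_x+\tfrac12[W(y),y-x]_y=-\Omega(y,x).
\]
A \emph{chain} is a finite sequence $x_0,\dots,x_m$ in $N$, and its \emph{cost} is $\sum_kE(x_{k-1},x_k)$. The bound on $E(x_0,x_m)$ below is a subanalytic counterpart of an inequality of Kirchheim, Kopeck\'a and M\"uller for products of projections onto linear subspaces \cite{KKM}.

\begin{proposition}\label{chain}
There is $C_1$ such that every chain satisfies
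\begin{equation}\label{iso}
E(x_0,x_m)+\Big|\Omega(x_0,x_m)-\sum_{k=1}^m\Omega(x_{k-1},x_k)\Big|\le C_1\sum_{k=1}^mE(x_{k-1},x_k).
\end{equation}
\end{proposition}

\begin{proof}
Call $Y\subset N$ \emph{good} if \eqref{iso} holds, with some constant, for all chains in $Y$. To \emph{contract} a subchain is to delete its interior points. If subchains without common links satisfy \eqref{iso} with the same constant, then contracting all of them multiplies the cost by at most a constant and changes the sum of $\Omega$ by at most a constant times the cost.

\emph{Step 1: a first estimate.} Consider a chain of diameter $\delta>0$ and length $\mathcal L:=\sum_k|x_k-x_{k-1}|$. Let $p:=x_0$, and let $y,y'$ be two points of the chain. By \eqref{base},
\begin{equation}\label{frozen}
|[V(p),y'-y]_p|\le E(y,y')+C\delta|y'-y|\qquad(V\in\mathcal V).
\end{equation}
By Lemma~\ref{field}(b) and \eqref{Lambda}, $W(y)=W(p)+(y-p)\log(1/\delta)+V_y(p)+O(\delta)$ with $V_y\in C\mathcal V$. The trapezoidal rule is exact for the differential of the quadratic function
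\[
q(y):=[W(p),y-p]_p+\tfrac12\log(1/\delta)\,[y-p,y-p]_p .
\]
As $W$ is bounded and $G$ is Lipschitz, it follows that
\begin{equation}\label{exact}
\Omega(y,y')=q(y')-q(y)+O\big(E(y,y')+\delta|y'-y|\big).
\end{equation}
Sum \eqref{frozen} and \eqref{exact} over the links, and apply \eqref{exact} also to $(x_0,x_m)$. This shows that the left side of \eqref{iso} is at most $C(\text{cost}+\delta\mathcal L)$. In particular, \eqref{iso} holds for chains with at most five links, because then $\delta\mathcal L\le\mathcal L^2\le5\cdot\text{cost}$.

\emph{Step 2: unions.} If $Y$ and $Y'$ are good, so is $Y\cup Y'$, with a constant that depends only on theirs. Indeed, first contract the maximal runs of points in $Y\setminus Y'$. At most three links now separate consecutive visits to $Y'$, and we contract these. The part between the first and last visits now lies in $Y'$, and we contract it. At most five links remain. Since single points are good, so is the finite set $X^0$.

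\emph{Step 3: small balls.} Let $j\ge1$, $x\in X^j$ and $\rho:=\rho_j(x)>0$. We claim that $X^j\cap B(x,\kappa\rho)$ is good, uniformly in $x$, for a small fixed $\kappa\le1/12$.

In the open ball $B(x,6\kappa\rho)$, the set $X^j$ is a closed $j$-dimensional submanifold. By Theorem~\ref{strat}, its tangent spaces make an angle $O(\kappa)$ with $T_x$. Hence its orthogonal projection onto $x+T_x$ is a local diffeomorphism, under which segments lift to curves at most twice as long. Lifting radial segments, we see that each point of $X^j\cap B(x,\kappa\rho)$ lies on a $C^1$ graph of slope $O(\kappa)$, contained in $X^j$, over the disc of radius $\kappa\rho$ about $x$. Distinct graphs contain distinct isolated points of $X^j\cap(x+T_x^\perp)$, so their number is bounded by (ii).

Let $y\ne y'$ be points of $B(x,\kappa\rho)$ on one graph. Some unit vector $t\in T_y$ is within $O(\kappa)$ of $(y'-y)/|y'-y|$, so $[t,y'-y]_y\ge c|y'-y|$ if $\kappa$ is small. Since $\rho_j(y)\ge\rho/2$, Theorem~\ref{strat} gives $E(y,y')\ge c\rho|y'-y|$. Thus $\delta\mathcal L\le C\cdot\text{cost}$ for chains of such points, and Steps 1 and 2 prove the claim.

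\emph{Step 4: projection.} For each $y\in N$ there is $y'\in X^{j-1}$ with $E(y,y')\le C\rho_j(y)^2$. Indeed, let $\Gamma_\psi$ contain a point of $X^{j-1}$ nearest to $y$, and let $y'$ minimize $[y'-y,y'-y]_y$ over $X^{j-1}\cap\Gamma_\psi$. Because $\Gamma_\psi$ is a Lipschitz graph, $|y'-y|\le C\rho_j(y)$. Because $X^{j-1}\cap\Gamma_\psi$ is a union of strata, $[V(y'),y'-y]_y=0$ for $V\in\mathcal V$. Hence $[V(y'),y'-y]_{y'}=O(|y'-y|^2)$, as required.

\emph{Step 5: induction.} Suppose that $X^{j-1}$ is good, and take a chain in $X^j$. Let $y_0:=x_0$, and let $y_{i+1}$ be the first point after $y_i$ with $|y_{i+1}-y_i|\ge\kappa\rho_j(y_i)$, as long as there is one. By Steps 3 and 1, we may contract the chain to $y_0,\dots,y_I,x_m$. We may assume that $I\ge1$.

Both $\rho_j(y_i)$ and $\rho_j(y_{i+1})$ are at most $C|y_{i+1}-y_i|$. By Step 4, the chain $y_i',y_i,y_{i+1},y_{i+1}'$ therefore has cost at most $CE(y_i,y_{i+1})$. Step 1 gives $E(y_i',y_{i+1}')\le CE(y_i,y_{i+1})$ and
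\[
\Omega(y_i',y_{i+1}')=\Omega(y_i,y_{i+1})+\Omega(y_{i+1},y_{i+1}')-\Omega(y_i,y_i')+O(E(y_i,y_{i+1})).
\]
The middle terms telescope. So the chain $y_0,y_0',\dots,y_I',y_I,x_m$ costs at most a constant times the original cost, and has the same sum of $\Omega$ up to an error of that size. Its part $y_0',\dots,y_I'$ lies in $X^{j-1}$, and after contracting it four links remain. Hence $X^j$ is good, and by induction so is $N=X^n$.
\end{proof}

Let $\sigma(x,y)$ be the infimum of the costs of chains from $x$ to $y$. By \eqref{iso}, $\sigma$ is a metric with $E/C_1\le\sigma\le E$. Define also
\[
\Psi_n(x):=\inf\sum_k(\Omega+C_1E)(x_{k-1},x_k),
\]
where the infimum is over all chains from $0$ to $x$. By \eqref{iso}, $\Omega(0,x)\le\Psi_n(x)\le\Omega(0,x)+C_1E(0,x)$. Together with Lemma~\ref{field}(a), this gives
\begin{equation}\label{size}
\Psi_n(x)=\tfrac12[x,x]_0\log(1/|x|)+O(|x|^2).
\end{equation}
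Appending one link to a chain, and using the antisymmetry of $\Omega$, we also obtain
\begin{equation}\label{pot}
|\Psi_n(y)-\Psi_n(x)-\Omega(x,y)|\le C_1E(x,y).
\end{equation}

\subsection{Removing the logarithm}

For $0\le j\le n$ and distinct $x,y\in K$, set
\[
Z^j:=Z\cap X^j,\qquad p_j(x):=\min_{z\in Z^j}\sigma(x,z),\qquad \ell_j(x,y):=l\big(p_j(x)+\sigma(x,y)\big).
\]
Then $\ell_n\ge\dots\ge\ell_0\ge1$, and $\ell_0(x,y)\to\infty$ as $x,y\to0$. Since $Z^0$ is finite and contains $0$, we have $c|x|^2\le p_0(x)\le C|x|^2$ near $0$. In the next result, $a$ stands for the gain of a step and $b$ for its loss.

\begin{proposition}\label{flatten}
Let $\mathcal F$ be a family of quadruples $(x,y,a,b)$, with $x\ne y$ in $K$ and $a,b\ge0$. Suppose that its members with $x,y$ near $0$ satisfy
\begin{equation}\label{hyp}
\sigma(x,y)\le C(a+b),\qquad\Psi_n(y)-\Psi_n(x)\le\ell_n(x,y)(Cb-ca).
\end{equation}
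Then there is a Lipschitz function $\Psi$ on a neighborhood $U$ of $0$ in $K$ such that $\Psi(x)/[x,x]_0\to1$ as $x\to0$ and, with new constants, $\Psi(y)-\Psi(x)\le Cb-ca$ for all members with $x,y\in U$.
\end{proposition}

\begin{proof}
Add to $\mathcal F$ all quadruples $(x,y,0,|x-y|)$. They satisfy \eqref{hyp} by \eqref{pot} and the boundedness of $W$. The Lipschitz property of $\Psi$ is then a case of the asserted inequality.

By descending induction on $j$, we construct functions $\Psi_j$ on $K$ such that
\begin{equation}\label{ind}
\Psi_j(y)-\Psi_j(x)\le\ell_j(x,y)(C'_jb-c'_ja),\qquad|\Psi_j-\Psi_n|\le C\min\{p_j\,l(p_j),\,p_0\},
\end{equation}
where $C_j',c_j'>0$ and the first inequality is required for members near $0$. This holds for $j=n$. Suppose that it holds for some $j\ge1$.

\emph{Extension from $Z^j$.} By (iii), $\rho_j\ge c\dist(\cdot,Z^{j-1})^\nu\ge c\,p_{j-1}^\nu$ on $Z$. Hence Lemma~\ref{field}(c) and \eqref{pot} give a constant $C_2$ with
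\[
|\Psi_n(z)-\Psi_n(z')|\le C_2\,\sigma(z,z')\,\ell_{j-1}(z,z')\qquad(z\neq z'\text{ in }Z^j).
\]
Define
\[
\Phi(x):=\inf_{z\in Z^j}\Big\{\Psi_n(z)+C_2\int_0^{\sigma(z,x)}l(p_{j-1}(z)+s)\,ds\Big\}.
\]
Since $l$ decreases, $\Phi=\Psi_n$ on $Z^j$. Since also $p_{j-1}(z)+\sigma(z,x)\ge p_{j-1}(x)$, we have
\begin{equation}\label{Phi}
\Phi(y)-\Phi(x)\le C_2\int_0^{\sigma(x,y)}l(p_{j-1}(x)+s)\,ds\le2C_2\,\sigma(x,y)\,\ell_{j-1}(x,y).
\end{equation}
Let $H:=\Psi_j-\Phi$. The increments of $\Phi$ are $O(\sigma\,l(\sigma))$ by \eqref{Phi}. So are those of $\Psi_n$, by \eqref{pot} and Lemma~\ref{field}(c) with index $n$. Comparing with a point of $Z^j$ that realizes $p_j$, and using \eqref{ind}, we get
\begin{equation}\label{H}
|H|\le Cp_j\,l(p_j).
\end{equation}

\emph{Interpolation.} For a constant $B\ge2$ to be fixed, set
\[
\chi:=\min\Big\{1,B\frac{l(p_{j-1})}{l(p_j)}\Big\},\qquad\Psi_{j-1}:=\Phi+\chi H,
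\]
where $\chi:=1$ on $Z^j$. If $\chi(x)<1$, then $l(p_j(x))>2\,l(p_0(x))$, that is, $p_j(x)<p_0(x)^2/A$. Since $\Psi_j-\Psi_{j-1}=(1-\chi)H$, the second part of \eqref{ind} for $j-1$ follows from \eqref{H}.

Now take a member of $\mathcal F$, drop the arguments $(x,y)$, and let $\bar\chi:=\min\{1,B\ell_{j-1}/\ell_j\}$. Let $u\in\{x,y\}\setminus Z^j$, $s:=p_j(u)$ and $t:=p_{j-1}(u)\ge s$. We have $\ell_j=l(s')$ and $\ell_{j-1}=l(t')$, where $s'\in[s,s+2\sigma]$, $t'\in[t,t+2\sigma]$ and $s'\le t'$. Therefore
\[
|\chi(u)-\bar\chi|\le B\,\frac{l(t)-l(t')}{l(s)}+B\,\frac{l(t')}{l(s')}\cdot\frac{l(s)-l(s')}{l(s)}\le\frac{4B\sigma}{s\,l(s)} .
\]
By \eqref{H}, $|(\chi(u)-\bar\chi)H(u)|\le CB\sigma$, which is also true for $u\in Z^j$. Consequently,
\[
\Psi_{j-1}(y)-\Psi_{j-1}(x)\le(1-\bar\chi)\big(\Phi(y)-\Phi(x)\big)+\bar\chi\big(\Psi_j(y)-\Psi_j(x)\big)+CB(a+b).
\]
If $\bar\chi=1$, then $\ell_{j-1}\le\ell_j\le B\ell_{j-1}$, and the first two terms add up to at most $\ell_{j-1}(BC_j'b-c_j'a)$. If $\bar\chi<1$, then $\bar\chi\ell_j=B\ell_{j-1}$, and by \eqref{Phi} they add up to at most
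\[
\ell_{j-1}\big(C(a+b)+BC_j'b-Bc_j'a\big),
\]
where $C$ does not depend on $B$. Fix $B$ so large that the coefficient of $a$ in the parentheses is at most $-c_j'$. Then shrink the neighborhood of $0$ until $\ell_{j-1}\ge\ell_0$ is large enough to absorb the term $CBa$. This completes the induction.

\emph{Normalization.} Set $\Psi:=4\Psi_0/l(p_0)$ near $0$, with $\Psi(0):=0$. By \eqref{ind}, $\Psi_0$ has the expansion \eqref{size}. Since $l(p_0(x))=2\log(1/|x|)+O(1)$, we get $\Psi(x)/[x,x]_0\to1$ and $|\Psi_0|\le Cp_0\,l(p_0)$. For $u\in\{x,y\}\setminus\{0\}$ and $s:=p_0(u)$, we have $|1/l(s)-1/\ell_0|\le2\sigma/(s\,l(s)\,\ell_0)$. Hence
\[
\Psi(y)-\Psi(x)\le\frac{4(\Psi_0(y)-\Psi_0(x))+C\sigma}{\ell_0}\le4C_0'b-4c_0'a+\frac{C(a+b)}{\ell_0},
\]
and it remains to shrink the neighborhood once more.
\end{proof}

\subsection{The inequality}

We can now prove the main result.

\begin{theorem}\label{main}
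Assume (A1)--(A3), and let $x^*\in\dom f$.
\begin{itemize}
\item[(a)] There are a neighborhood $U$ of $x^*$, constants $c,C>0$ and a Lipschitz function $\Psi:U\to[0,\infty)$, with $\Psi(x)/d^2(x,x^*)\to1$ as $x\to x^*$, such that
\[
\Psi(y)+\frac c\lambda\big(f(y)-f(x^*)\big)+c\,d^2(x,y)\le\Psi(x)+\frac C\lambda\,d(x,y)
\]
whenever $\lambda\ge1$, $x,y\in U$, $y\in P_\lambda(x)$ and $f(y)\ge f(x^*)$.
\item[(b)] Under (S), the same inequality holds without its last term for the fixed parameter $\lambda>L$. Here $U$, $c$ and the Lipschitz function $\Psi$ depend on $\lambda$, and $\Psi$ lies between two positive multiples of $d^2(\cdot,x^*)$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $G$ be the matrix of the Riemannian metric, so that $[x,x]_0=d^2(x,x^*)$. Consider a step as in the statement, with subgradients $v,w$ and forward point $z$. Then $y\in D$. Put
\[
\alpha:=1/\lambda,\qquad s:=|x-y|,\qquad a:=\alpha f(y)+s^2,\qquad b:=\alpha s .
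\]
Both $s$ and $f(y)$ tend to $0$ as $x,y\to0$.

In coordinates, $R$ is smooth, $\nabla_1^2R(u,u)=G(u)$ for all $u$, and $|z-\bar x|\le C\alpha$. Also, $\nabla_1R(\bar x,z)=\alpha\xi$ with $\xi:=G(\bar x)(v-w)$. Thus
\[
\nabla_1R(\bar y,z)=\alpha\xi+G(\bar y)(\bar y-\bar x)+O(s^2+b).
\]
The function $\alpha(f-\phi)+R(\cdot,z)$ is minimal at $y$, so its derivative along the stratum of $y$ vanishes. With $\eta(t):=t_{n+1}-\xi^T\bar t$, this reads
\begin{equation}\label{step}
[t,y-x]_y=-\alpha\,df(t)+\alpha\,\eta(t)+O\big(|t|(s^2+b)\big)\qquad(t\in T_y).
\end{equation}
The linear form $\eta$ has bounded norm, and it vanishes on $T_x$ by Lemma~\ref{setting}(b).

If $x=y$, then \eqref{step} gives $df(W(y))=0$. Near $0$, Lemma~\ref{field}(a) forces $f(y)=0$, and the inequality holds. Let $x\neq y$. We verify \eqref{hyp}.

For $V\in\mathcal V$ we have $|\eta(V(y))|=|\eta(V(y)-V(x))|\le Cs$. So \eqref{step} and Lemma~\ref{setting}(a) give $\sigma(x,y)\le E(x,y)\le C(a+b)$.

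Next, Lemma~\ref{field}(b) and \eqref{Lambda} give $|\eta(W(y))|\le Cs\log(1/s)$ and
\[
\Omega(x,y)=[W(y),y-x]_y-\tfrac12[y-x,y-x]_x\log(1/s)+O(E(x,y)).
\]
Take $t=W(y)$ in \eqref{step}, and use Lemma~\ref{field}(a) and \eqref{pot}. We obtain
\[
\Psi_n(y)-\Psi_n(x)\le-\alpha f(y)\log\frac1{f(y)}-cs^2\log\frac1s+Cb\log\frac1s+Ca .
\]
Let $\mu:=\log(1/(s+f(y)))$. The first two logarithms are at least $\mu$, while
\[
b\log(1/s)=b\mu+\alpha s\log(1+f(y)/s)\le b\mu+a .
\]
Since $\mu\to\infty$ as $x,y\to0$, it follows that $\Psi_n(y)-\Psi_n(x)\le\mu(Cb-ca)$ near $0$.

Finally, we have
\[
c\big(s+\dist(y,Z)\big)^2\le p_n(x)+\sigma(x,y)\le C\big(s+\dist(y,Z)\big).
\]
By (iii), each of $f$ and $\dist(\cdot,Z)$ is bounded below on $D$ by a constant times a power of the other. Hence $c\mu\le\ell_n(x,y)\le C\mu$ near $0$. This proves \eqref{hyp}, and Proposition~\ref{flatten} gives (a).

(b) Now let $G(x):=\nabla^2F_x(x)$, with $F_x$ as in Proposition~\ref{well}(c). This matrix is positive definite, because $x$ is a critical point of the strongly convex function $F_x$. The map $(x,y)\mapsto\nabla^2F_x(y)$ is of class $C^1$. Hence $G$ is Lipschitz on $K$, and $\nabla F_x(y)=G(y)(y-x)+O(s^2)$ in coordinates. As $y$ minimizes $f+F_x$, relation \eqref{step} holds with $\alpha=1$, $\eta=0$ and $b=0$. The rest of the argument applies with $a=f(y)+s^2$ and $b=0$.
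\end{proof}

\section{Complexity and Convergence}\label{conv}

By Young's inequality, Theorem~\ref{main}(a) implies
\begin{equation}\label{young}
\Psi(y)+\frac c\lambda\big(f(y)-f(x^*)\big)\le\Psi(x)+\frac C{\lambda^2}.
\end{equation}
From here on, the arguments are those of the convex case.

\begin{theorem}\label{complexity}
Assume (A1)--(A3), and let $x^*\in\dom f$ be a local minimizer of $f$. There are $\delta,C>0$ with the following property. If a run of Inexact R-PPM satisfies
\[
\Delta:=d^2(x^0,x^*)+\sum_{k<T}\big(\lambda_k^{-2}+\epsilon_k\big)\le\delta,
\]
then $f(y^{k+1})\ge f(x^*)$ for $k<T$, and
\[
\max_{k\le T}d^2(x^k,x^*)+\sum_{k<T}\frac{f(y^{k+1})-f(x^*)}{\lambda_k}\le C\Delta .
\]
In particular, if $d(x^0,x^*)\le r$ with $0<r\le\sqrt{\delta/2}$, $\lambda_k=\sqrt T/r$ and $\epsilon_k=0$, then
\[
0\le\frac1T\sum_{k=1}^T\big(f(x^k)-f(x^*)\big)\le\frac{2Cr}{\sqrt T}.
\]
\end{theorem}

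\begin{proof}
Shrink $U$ so that $f\ge f(x^*)$ and $\frac12d^2(\cdot,x^*)\le\Psi\le2d^2(\cdot,x^*)$ on $U$. For small $\delta$ we have $x^0\in U$ and $\lambda_k\ge\delta^{-1/2}\ge1$. Suppose that all $x^i$ and $y^i$ with $i\le k$ lie in $U$. Summing \eqref{young} and using the Lipschitz continuity of $\Psi$, we get
\[
\Psi(x^k)+c\sum_{i<k}\frac{f(y^{i+1})-f(x^*)}{\lambda_i}\le C\Delta .
\]
Thus $d^2(x^k,x^*)\le2C\delta$. If $k<T$ and $\delta$ is small, Proposition~\ref{well}(b) shows that $y^{k+1},x^{k+1}\in U$. The estimate follows by induction. In the particular case, $\Delta\le2r^2$.
\end{proof}

So $\mathcal O(\epsilon^{-2})$ iterations give an iterate with $f(x^k)\le f(x^*)+\epsilon$. Only the constants depend on the singularity of $f$ at $x^*$.

\begin{theorem}\label{convergence}
Assume (A1)--(A3). Let $\{x^k\}$ be generated by Inexact R-PPM with $\sum_k\epsilon_k<\infty$, and let $x^*\in\dom f$ be a cluster point. Suppose that $x^*$ is a local minimizer, or that $f(y^k)\ge f(x^*)$ for all large $k$. Then $x^k\to x^*$ in each of the following cases:
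\begin{itemize}
\item[(a)] $\sum_k\lambda_k^{-2}<\infty$;
\item[(b)] $\lambda_k=\lambda_0\big(1+\sum_{i<k}d(x^i,y^{i+1})\big)^2$, with any $\lambda_0>0$;
\item[(c)] (S) holds and $\{x^k\}$ is bounded.
\end{itemize}
\end{theorem}

\begin{proof}
Let $d_k:=d(x^k,y^{k+1})$. Take $\Psi$ and $U$ from Theorem~\ref{main}, using its part (b) in case (c). Shrink $U$ so that $\Psi$ is comparable to $d^2(\cdot,x^*)$, $\operatorname{diam}U\le1$, and $f(y^k)\ge f(x^*)$ for all large $k$ with $y^k\in U$.

It suffices to find a neighborhood $U'\subset U$ of $x^*$ and summable $\beta_k\ge0$ such that, for large $k$,
\begin{equation}\label{quasi}
x^k\in U'\quad\Longrightarrow\quad y^{k+1},x^{k+1}\in U\ \text{ and }\ \Psi(x^{k+1})\le\Psi(x^k)+\beta_k .
\end{equation}
Indeed, there are arbitrarily large $m$ for which $\Psi(x^m)+\sum_{k\ge m}\beta_k$ is as small as we wish. By induction, all later iterates lie in $U'$, and $\Psi$ never exceeds that number on them.

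(a) Here $\lambda_k\to\infty$. So Proposition~\ref{well}(b) and \eqref{young} give \eqref{quasi} with $\beta_k=C(\lambda_k^{-2}+\epsilon_k)$.

(b) If $\sum_kd_k<\infty$, then $\{x^k\}$ is a Cauchy sequence. Otherwise $\lambda_k\to\infty$, and \eqref{quasi} holds with $\beta_k=C(\min\{d_k,1\}/\lambda_k+\epsilon_k)$. With $S_k:=1+\sum_{i<k}d_i$, we have $\min\{d_k,1\}/S_k^2\le2(1/S_k-1/S_{k+1})$, so $\sum_k\beta_k<\infty$.

(c) Compare $y^{k+1}$ with $y^k$ in Proposition~\ref{well}(c). By boundedness,
\[
f(y^{k+1})+\frac{\lambda-L}2d_k^2\le f(y^k)+F_{x^k}(y^k)-F_{x^k}(x^k)\le f(y^k)+C\epsilon_{k-1}.
\]
Since $f$ is bounded below on bounded sets, $d_k\to0$. Theorem~\ref{main}(b) now gives \eqref{quasi} with $\beta_k=C\epsilon_k$.
\end{proof}

For exact steps, rule (b) sets the parameter from the length of the path traveled so far. It uses no function values, rejects no step, and does not require $g_2$ to be differentiable.

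\section{Counterexamples}\label{examples}

\subsection{The condition on the level}

Denote the points of $\R^3$ by $(\theta,r,u)$. For $s\in\{-1,0,1\}$, consider the surface $\Sigma_s:=\{u=sr^3\}$ and the functions
\[
q_0(\theta,r):=r^{15},\qquad q_{\pm1}(\theta,r):=(\pm\theta-1)r^{15}.
\]
Descent on $q_0$ decreases $r$, while descent on $q_{\pm1}$ increases $r$ and moves $\theta$. One round trip moves $\theta$ by about $r^2$, and changing surface costs only about $r^3$. We realize this mechanism with
\begin{align*}
p(\theta,r,u)&:=2r^3(u^2-r^6)^2-r^{15}+\tfrac12\theta(5r^6u^3-3u^5),\\
f_s(\theta,r,u)&:=q_s(\theta,r)+|u-sr^3|.
\end{align*}

\begin{theorem}\label{counter}
In each of the following cases, (A1)--(A3) hold and Inexact R-PPM can generate a bounded sequence whose set of cluster points is $[-\frac14,\frac14]\times\{(0,0)\}$.
\begin{itemize}
\item[(a)] $g_1$ is $p$ plus the indicator function of $[-1,1]^3$, $g_2=h=0$, $\lambda_k=\lambda$ is any sufficiently large constant, and $\{\epsilon_k\}$ is a suitable summable sequence.
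\item[(b)] $g_1=h=0$, $g_2=\min_sf_s$, $\epsilon_k=0$, and $\{\lambda_k\}$ is a suitable sequence with $\sum_k\lambda_k^{-q}<\infty$ for every $q>1$. Moreover, $f$ is differentiable at every iterate.
\end{itemize}
\end{theorem}

\begin{proof}
Let $r_i:=(i+i_0)^{-1/2}$ with $i_0$ large, so that $\sum_ir_i^2=\infty$ and $\sum_ir_i^3<\infty$. The sequence starts at or near $(0,2r_1,0)$ and proceeds in cycles. In cycle $i$ it follows $\Sigma_0$ until $r$ has decreased to about $r_i$. It then follows $\Sigma_{s_i}$, with $s_i=\pm1$, until $r$ has increased to about $2r_i$.

We show below that, while $|\theta|\le\frac12$, such a cycle moves $\theta$ in the direction $-s_i$ by an amount in $[r_i^2/20,r_i^2/4]$. We choose the signs so that $\theta$ increases until it exceeds $\frac14$, then decreases until it is below $-\frac14$, and so on. Since $r_i\to0$ and $\sum_ir_i^2=\infty$, the set of cluster points is then as stated.

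(a) We have $\partial_up=(u^2-r^6)(8r^3u-\frac{15}2\theta u^2)$. On $\Sigma_s$, therefore, $p=q_s$ and $\nabla p=(\nabla q_s,0)$. Let $\lambda$ be at least twice the Lipschitz constant of $\nabla p$ on the cube. Then $P_\lambda$ is single-valued and $2$-Lipschitz.

Given $x=(\theta,r,u)$ with small $r>0$, and given $s$, the contraction principle provides a solution of
\[
(\theta^+,r^+)=(\theta,r)-\lambda^{-1}\nabla q_s(\theta^+,r^+)
\]
within $O(r^{14})$ of $(\theta,r)$. Set $u^+:=s(r^+)^3$ and $x^+:=(\theta^+,r^+,u^+)$. Then $x^+=P_\lambda(\theta,r,u^+)$, so the error of the step $x\mapsto x^+$ is at most $2|u^+-u|$.

For $s=0$, $\theta$ does not change and $r$ decreases by an amount of order $r^{14}$. For $s=\pm1$, $r$ increases by an amount of order $r^{14}$, and
\[
\theta^+-\theta=-\frac{s\,r^+(r^+-r)}{15(1-s\theta^+)} .
\]
So both phases end after finitely many steps. Over the second phase, $\sum r^+(r^+-r)=(\frac32+o(1))r_i^2$, which gives the stated displacement. The total variation of $u$ over cycle $i$ is $O(r_i^3)$, so the errors are summable.

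(b) If $|\theta|\le\frac12$, $r>0$ is small and $|u-sr^3|\le r^3/4$, then $f=f_s$ near the point, and $f$ is smooth there except on $\Sigma_s$. From each such point of $\Sigma_s$, the inclusion $\dot x\in-\partial^Cf_s(x)$ has a solution that stays in $\Sigma_s$, given by
\[
\dot\theta=-\partial_\theta q_s,\qquad\dot r=-\frac{\partial_rq_s}{1+9s^2r^4}.
\]
These solutions complete each phase of cycle $i$ within a time $T_i$ that depends only on $i$. For $s=\pm1$ they satisfy $d\theta/dr=-sr(1+9r^4)/(15(1-s\theta))$. So they produce the stated displacement, with a margin of order $r_i^2$.

On bounded sets, $f_s$ is Lipschitz and $f_s+C|\cdot|^2$ is convex. Hence the squared distance $e(t)$ between such a solution and the linear interpolation of subgradient steps of size at most $\bar\alpha\le1$ satisfies $\dot e\le C(e+\bar\alpha)$. By Gr\"onwall's lemma, the method follows a phase as closely as we wish, provided that it starts close enough to $\Sigma_s$ and $\bar\alpha=\bar\alpha_i$ is small. We also require $(T_i+1)\bar\alpha_i^{1/i}\le2^{-i}$. The small steps of all cycles then contribute a finite amount to $\sum_k\lambda_k^{-q}$ for each $q>1$.

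It remains to change surfaces and to avoid hitting them. Suppose that $\omega:=u-sr^3$ is nonzero and $|\omega|\le r^4$. As the step size runs over $[0,2r^3]$, each function $u-s'r^3$ changes at the rate $-\operatorname{sign}\omega+O(r^4)$. Thus at most one step size lands on a given surface, and we avoid it. If necessary, a step of size $2|\omega|$ reverses the sign of $\omega$. One step of size $O(r^3)$ then lands as close as we wish to the next surface, and it changes $(\theta,r)$ by only $O(r^5)$. The sizes of these steps have a finite sum because $\sum_ir_i^3<\infty$.
\end{proof}

In both examples, $f$ vanishes on the limit segment and changes sign infinitely often along the sequence. All other assumptions of Theorem~\ref{convergence}(c) hold in the first example, and all other assumptions of Theorem~\ref{convergence}(a) hold in the second. The first also shows that the KL convergence theorem of \cite{ABLS} does not extend to summable errors.

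\subsection{Square summability}

At minimizers, the condition in Theorem~\ref{convergence}(a) cannot be weakened.

\begin{proposition}\label{sharp}
There are semialgebraic data on $\R^4$ satisfying (A1)--(A3), and a number $\underline\lambda$, with the following property. If $\lambda_k\ge\underline\lambda$, $\lambda_k\to\infty$ and $\sum_k\lambda_k^{-2}=\infty$, then some exact run has a circle of global minimizers as its set of cluster points.
\end{proposition}

\begin{proof}
On $\mathbb C^2$, let $g_1$ be the indicator function of $\{(e^{i\theta},te^{i\theta}):\theta,t\in\R\}$, let $h=0$, and let $g_2(x_1,x_2):=|\operatorname{Re}((1-i)x_2\overline{x_1})|$. Then $f=|t|$ on its domain. Start at $(1,0)$. By rotational symmetry, it suffices to compute a step from $(1,t)$.

Let $\alpha:=1/\lambda$ and $s:=\operatorname{sign}t$, with $s:=1$ if $t=0$. The subgradient $s((1-i)t,1+i)$ gives $z_1=1-\alpha|t|(1-i)$ and $z_2=t-\alpha s(1+i)$. The new angle maximizes
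\[
J(\theta):=\operatorname{Re}(z_1e^{-i\theta})+\tfrac12\big(\operatorname{Re}(z_2e^{-i\theta})\big)^2,
\]
and $t^+=\operatorname{Re}(z_2e^{-i\theta})$. We have $J'(0)=\alpha^2$, and $J$ is $C^2$-close to the cosine when $|t|$ and $\alpha$ are small. Hence $\theta\in[\alpha^2/2,2\alpha^2]$ and
\[
|t^+|\le\big||t|-\alpha\big|+2\alpha^3\le\max\{|t|-\alpha/2,\,2\alpha\}.
\]
So $t_k$ stays small and tends to $0$, while the angle tends to infinity with vanishing increments.
\end{proof}

\section{Conclusions}\label{concl}

Under (A1)--(A3), R-PPM satisfies a Fej\'er inequality near every point of $\dom f$, for all steps that do not end below the level of that point. Near a local minimizer it therefore has the complexity order of a nonsmooth convex method, and the same tolerance of irregular step sizes and summable errors. Theorem~\ref{counter} shows that this tolerance can be lost when the values oscillate around their limit.

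Three questions remain open here. We do not estimate the constants, for instance in terms of the degree of semialgebraic data. We do not know whether $\Psi$ can be chosen with a Lipschitz gradient, which would allow stochastic subgradients. Finally, the proof uses polynomial boundedness and does not cover general o-minimal data.

\begin{thebibliography}{99}
\small
\bibitem{AIS} Ya.~I. Alber, A.~N. Iusem and M.~V. Solodov. On the projected subgradient method for nonsmooth convex optimization in a Hilbert space. \emph{Math. Program.} 81 (1998), 23--35.

\bibitem{ABLS} V.~S. Amaral, M.~A. de A. Bortoloti, J.~O. Lopes and G.~N. Silva. An adaptive proximal point method for nonsmooth and nonconvex optimization on Hadamard manifolds. arXiv:2511.14724, 2025.

\bibitem{AN} N.~T. An and N.~M. Nam. Convergence analysis of a proximal point algorithm for minimizing differences of functions. \emph{Optimization} 66 (2017), 129--147.

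\bibitem{ABS} H. Attouch, J. Bolte and B.~F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. \emph{Math. Program.} 137 (2013), 91--129.

\bibitem{BJJP} R. Bergmann, H. Jasa, P. John and M. Pfeffer. The intrinsic Riemannian proximal gradient method for nonconvex optimization. arXiv:2506.09775, 2025.

\bibitem{BM} E. Bierstone and P.~D. Milman. Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES} 67 (1988), 5--42.

\bibitem{BDLS} J. Bolte, A. Daniilidis, A. Lewis and M. Shiota. Clarke subgradients of stratifiable functions. \emph{SIAM J. Optim.} 18 (2007), 556--572.

\bibitem{CJ} R. Chill and M.~A. Jendoubi. Convergence to steady states in asymptotically autonomous semilinear evolution equations. \emph{Nonlinear Anal.} 53 (2003), 1017--1039.

\bibitem{CS} E. Chzhen and S. Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060, 2026.

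\bibitem{DDKL} D. Davis, D. Drusvyatskiy, S. Kakade and J.~D. Lee. Stochastic subgradient method converges on tame functions. \emph{Found. Comput. Math.} 20 (2020), 119--154.

\bibitem{DM} L. van den Dries and C. Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.} 84 (1996), 497--540.

\bibitem{FO} O.~P. Ferreira and P.~R. Oliveira. Proximal point algorithm on Riemannian manifolds. \emph{Optimization} 51 (2002), 257--270.

\bibitem{HT} S.-Z. Huang and P. Tak\'a\v c. Convergence in gradient-like systems which are asymptotically autonomous and analytic. \emph{Nonlinear Anal.} 46 (2001), 675--698.

\bibitem{KKM} B. Kirchheim, E. Kopeck\'a and S. M\"uller. Do projections stay close together? \emph{J. Math. Anal. Appl.} 350 (2009), 859--871.

\bibitem{LS} L. Lai and M. Song. On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868, 2025.

\bibitem{Mo} T. Mostowski. Lipschitz equisingularity. \emph{Dissertationes Math.} 243 (1985).

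\bibitem{NV} N. Nguyen and G. Valette. Lipschitz stratifications in o-minimal structures. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 49 (2016), 399--421.

\bibitem{Pa88} A. Parusi\'nski. Lipschitz properties of semi-analytic sets. \emph{Ann. Inst. Fourier} 38 (1988), 189--213.

\bibitem{Pa94} A. Parusi\'nski. Lipschitz stratification of subanalytic sets. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 27 (1994), 661--696.

\bibitem{RZ} R. R\'ios-Zertuche. Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions. \emph{Math. Oper. Res.} 47 (2022), 3184--3206.

\bibitem{Ro} R.~T. Rockafellar. Monotone operators and the proximal point algorithm. \emph{SIAM J. Control Optim.} 14 (1976), 877--898.

\bibitem{SO} J.~C.~O. Souza and P.~R. Oliveira. A proximal point algorithm for DC functions on Hadamard manifolds. \emph{J. Global Optim.} 63 (2015), 797--810.
\end{thebibliography}

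\end{document}
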